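# Fixed Points of Hybrid Kernel SVGD Beyond Proportional Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid kernel Stein variational gradient descent (h-SVGD) uses one kernel for its driving term and another for its repulsive term. When the second kernel is $c$ times the first, the tempered target $\pi^{1/c}$ is known to be a mean field fixed point. We treat kernels that are not proportional. Among translation invariant kernels with regular spectral densities, we determine exactly which pairs admit a law with identically vanishing update field for every superlinear potential with bounded Hessian. In dimension $d\ge2$, only proportional pairs do. In dimension one there is a larger family, and these laws are the invariant laws of a Lévy-driven Langevin equation.

We then consider an individual superlinear potential and two RBF kernels with fixed, unequal bandwidths. If the repulsive kernel is narrower, no fixed point has a density. If it is wider and the critical points of the potential are nondegenerate, the same holds outside a discrete set of repulsion strengths. Finally, take a strongly convex potential on the line with bounded second derivative, and a repulsive bandwidth that is smaller by $\tau$. Every fixed point then has $O(1/\tau)$ support points. For even potentials this is sharp up to a logarithm.

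## 1 Introduction

Stein variational gradient descent (SVGD) approximates a target $\pi\propto e^{-V}$ by particles that follow a kernel average of $-\nabla V$ while repelling each other (Liu & Wang, 2016). Its theory includes the mean field limit (Lu et al., 2019), rates in kernelised Stein discrepancy (Banerjee et al., 2025; Liu et al., 2026) and local convergence rates (Chizat et al., 2026). These results use the same kernel in both terms, which makes $\pi$ a fixed point.

D'Angelo et al. (2021) introduced h-SVGD, in which the two kernels may differ. The closest work to ours is that of MacDonald et al. (2025). For $k_2=ck_1$, they identify a kernelised gradient flow structure and a fixed point proportional to $\pi^{1/c}$. For other pairs, they give a conditional gradient flow result in one dimension, and one target for which two different RBF kernels have a Gaussian fixed point. They leave the general case open. Single kernel theory does not settle it, because the reduction to SVGD with target $\pi^{1/c}$ requires proportional kernels.

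Our arguments use several existing ideas. Lévy-driven Langevin equations with prescribed invariant laws were studied by Eliazar & Klafter (2003) and Oechsler (2023). Analyticity was used to prove discreteness of equilibria by Smith (1971) for channel capacity, and by Fellner & Raoul (2010) for interaction equations. Bounding the number of atoms by counting zeros of a Gaussian convolution follows Dytso et al. (2020). The threshold in Theorem 3.2 is an analogue of the $1/e$ oscillation criterion for delay equations (Győri & Ladas, 1991).

Under the assumptions of Section 3.1, our contributions are the following.

- We give a necessary and sufficient condition on the kernels for every target to have a law with identically vanishing update field. This extends the $\pi^{1/c}$ result and supplies its converse.
- For RBF kernels in any dimension, we show that an arbitrarily small bandwidth mismatch rules out fixed points with a density. This holds for every repulsion strength if the repulsive kernel is narrower, and outside a discrete set of strengths if it is wider. In these cases, the KL divergence tends to infinity along any trajectory whose mean speed tends to zero.
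- For strongly convex potentials on the line and a narrower repulsive RBF kernel, we bound the number of distinct particle positions at a fixed point, independently of the number of particles. For even potentials we prove a nearly matching lower bound on the largest support size of a fixed point.

Section 2 sets up the dynamics and Section 3 states the results. Section 4 gives examples. Proofs are in Appendix A.

## 2 Background

### 2.1 Notation

For a finite measure $\mu$ on $\mathbb R^d$, write $\hat\mu(\xi)=\int e^{-i\xi\cdot x}d\mu(x)$. Let $g_t$ be the density of $\mathcal N(0,tI)$, and let $\partial_rV(x)=x\cdot\nabla V(x)/|x|$. The space $C_b^1$ consists of bounded functions with a bounded continuous derivative. "Null" and "density" refer to Lebesgue measure.

### 2.2 Hybrid Kernel Stein Variational Gradient Descent

Let $k_i(x,y)=K_i(x-y)$. The update field of a probability measure $\rho$ with $\int|\nabla V|d\rho<\infty$ is

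$$\phi_\rho(x)=-\int\big[K_1(x-y)\nabla V(y)+\nabla K_2(x-y)\big]\,d\rho(y).\tag{1}$$

The algorithm moves each particle by a multiple of $\phi_\rho$, where $\rho$ is the empirical measure. Its mean field equation is $\partial_t\rho_t+\nabla\cdot(\rho_t\phi_{\rho_t})=0$. If $K_2=cK_1$ and $\rho\propto e^{-V/c}$, integration by parts gives $\phi_\rho\equiv0$. This is the fixed point of MacDonald et al. (2025).

## 3 Theoretical Results

### 3.1 Definitions and Assumptions

A probability measure $\rho$ with $\int|\nabla V|d\rho<\infty$ is a **fixed point** if $\phi_\rho=0$ on its support. It is a **strong fixed point** if $\phi_\rho=0$ on $\mathbb R^d$.

A Dirac mass at a critical point of $V$ is always a fixed point, so the question is whether fixed points like $\pi^{1/c}$ exist. Every fixed point with full support is strong. For RBF kernels, $\phi_\rho$ is real analytic, so every fixed point is strong or has null support.

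Throughout, $V\in C^2(\mathbb R^d)$ and $V\ge0$. We use the following assumptions where indicated.

**(A1)** $V$ is superlinear, meaning that $\partial_rV(x)\to\infty$ as $|x|\to\infty$.

**(A2)** The Hessian of $V$ is bounded.

**(A3)** The Hessian of $V$ is invertible at every critical point.

The kernels always satisfy the following.

**(B)** $K_i(x)=\int e^{i\xi\cdot x}\kappa_i(\xi)d\xi$, where $\kappa_i\ge0$ is even, continuous away from $0$, and satisfies $\int(1+|\xi|)\kappa_i\,d\xi<\infty$. Away from $0$, we have $\kappa_1>0$ and $\kappa_2\not\equiv0$.

This covers RBF kernels, inverse multiquadric kernels and Matérn kernels of smoothness above $1/2$. Put $m=\kappa_2/\kappa_1$.

### 3.2 Fixed Points: The General Case

Call $(K_1,K_2)$ **admissible** if a strong fixed point exists for every $V$ satisfying (A1) and (A2).

**Theorem 3.1.** *Assume (B).*

*(i) If $d\ge2$, the pair is admissible if and only if $K_2=cK_1$ for some $c>0$.*

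*(ii) If $d=1$, the pair is admissible if and only if*

$$\xi^2m(\xi)=a\xi^2+2\int_0^\infty(1-\cos\xi z)\,\nu(dz)\tag{2}$$

*for some $a\ge0$ and some measure $\nu\ge0$ on $(0,\infty)$ with $\int(z\wedge z^2)\,\nu(dz)<\infty$.*

*(iii) Assume $d=1$, (2), (A1) and (A2). Let $Z$ be the Lévy process with $\mathbb Ee^{i\xi Z_t}=e^{-t\xi^2m(\xi)}$. The strong fixed points are exactly the invariant laws of*

$$dX_t=-V'(X_t)\,dt+dZ_t.\tag{3}$$

*If $a>0$, there is exactly one, and it is equivalent to Lebesgue measure.*

Taking $a=c$ and $\nu=0$ recovers $\pi^{1/c}$. The proof of necessity uses only smooth potentials that are quadratic outside a compact set.

### 3.3 Fixed Points: Unequal RBF Bandwidths

Theorem 3.1 concerns all targets simultaneously. For RBF kernels we can treat each target separately. Let

$$K_1(x)=e^{-|x|^2/2h_1},\qquad K_2(x)=c\,e^{-|x|^2/2h_2},\qquad \tau=|h_1-h_2|>0,\qquad\theta=c\,(h_2/h_1)^{d/2}.\tag{4}$$

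**Theorem 3.2.** *Let $d\ge1$ and use the kernels (4).*

*(i) Suppose that $h_2<h_1$ and*

$$\liminf_{|x|\to\infty}\partial_rV(x)>\frac{\theta}{\sqrt{e\tau}}.\tag{5}$$

*Then every fixed point has null support. Under (A1), this holds for every $c>0$. The threshold is sharp: there is a smooth radial $V$ with $\partial_rV\to\theta/\sqrt{e\tau}$ for which a fixed point with positive density exists.*

*(ii) Suppose that $h_2>h_1$, and assume (A1) and (A3). There is a set $\mathcal C\subset(0,\infty)$, with finitely many points in each bounded interval, such that for $c\notin\mathcal C$ every fixed point has null support or has an atom at a critical point of $V$.*

The Gaussian fixed point constructed by MacDonald et al. (2025) shows that $\mathcal C$ can be nonempty. Part (ii) shows that their example is exceptional, since any sufficiently small nonzero change of $c$ leaves no fixed point with a density. When $h_2<h_1$, their formula gives a bounded potential, so it does not conflict with part (i).

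The theorem also constrains the dynamics. Define the mean speed $\mathcal S(\rho)=\int|\phi_\rho|\,d\rho$.

**Corollary 3.3.** *Assume (A1) and (A2), and use the kernels (4). Suppose either that $h_2<h_1$, or that $h_2>h_1$, (A3) holds and $c\notin\mathcal C$. Then*

$$\inf\{\mathcal S(\rho):\mathrm{KL}(\rho\,\|\,\pi)\le H\}>0\qquad\text{for every }0\le H<\infty.$$

*In particular, $\mathcal S(\rho_n)\to0$ implies $\mathrm{KL}(\rho_n\|\pi)\to\infty$.*

*Moreover, let $\mathcal F$ be a functional that is bounded below and on whose sublevel sets $\mathrm{KL}(\cdot\|\pi)$ is bounded. For any $\eta>0$, no trajectory with $\mathcal F(\rho_0)<\infty$ satisfies*

$$\mathcal F(\rho_t)\le\mathcal F(\rho_0)-\eta\int_0^t\mathcal S(\rho_s)^2\,ds\qquad\text{for all }t\ge0.$$

A kernelised gradient flow with a bounded kernel would give this inequality, because its RKHS norm controls the supremum norm. The gradient flow description of the proportional case therefore does not extend to these kernels with any such $\mathcal F$.

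### 3.4 Support Size: Narrow Repulsion in One Dimension

**Theorem 3.4.** *Let $d=1$ and $0<\alpha\le V''\le M$. Use the kernels (4) with $h_1=h$ and $h_2=h-\tau$, where $0<\tau\le h/2$. There is a constant $C=C(\alpha,M,h,c)$ such that the following hold.*

*(i) Every fixed point is supported on at most $C/\tau$ points.*

*(ii) If $V$ is even, some fixed point has at least $1/(C\tau\log(h/\tau))$ atoms.*

Part (i) applies to empirical measures. However many particles are used, a configuration at rest occupies at most $C/\tau$ positions.

## 4 Examples

### 4.1 Gaussian Targets

**Proposition 4.1.** *Let $\pi=\mathcal N(0,\Sigma)$ and use the kernels (4). A fixed point with non-null support exists if and only if $h_2>h_1$ and $\Sigma=\sigma^2I$ for some $\sigma>0$. It is then unique and equals*

$$e^{-\lambda}\delta_0+e^{-\lambda}\sum_{j\ge1}\frac{\lambda^j}{j!}\,\mathcal N(0,j\tau I),\qquad\lambda=\frac{\theta\sigma^2}{\tau}.$$

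Thus, for a Gaussian target and unequal bandwidths, no value of $c$ gives a fixed point with a density.

### 4.2 Matérn Kernels

On the line, let $K_i(x)=(1+\beta_i|x|)e^{-\beta_i|x|}$ and $b=\beta_1^2-\beta_2^2$. Then $m=a(1+b/(\beta_2^2+\xi^2))^2$ for some $a>0$. Fourier inversion gives (2) with the uniquely determined signed measure

$$\nu(dz)=a\,e^{-\beta_2z}\Big[b\beta_2+\frac{b^2(\beta_2z-1)}{4\beta_2}\Big]dz.$$

It is nonnegative exactly when $0\le b\le4\beta_2^2$. The pair is therefore admissible exactly when $1\le\beta_1/\beta_2\le\sqrt5$.

## 5 Conclusion

Under (B), we classified the kernel pairs for which the tempered fixed point has a counterpart for every superlinear potential with bounded Hessian. For RBF kernels, we showed that a bandwidth mismatch can remove all fixed points with a density, and quantified this effect on the line.

These results concern fixed bandwidths, and we do not prove that trajectories converge to fixed points. In one dimension every stationary solution is a fixed point, since a constant flux of finite mass is zero. In higher dimensions, stationary solutions with a nonzero divergence-free flux are not classified here. The logarithmic gap in Theorem 3.4 also remains open.

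## A Proofs

**Lemma A.1.** *Suppose $\int|\nabla V|d\rho<\infty$. Then $\rho$ is a strong fixed point if and only if*

$$\widehat{\rho\nabla V}(\xi)=-i\xi\,m(\xi)\hat\rho(\xi)\qquad(\xi\ne0).\tag{6}$$

*Proof.* By Fubini, $\phi_\rho(x)=-\int e^{i\xi\cdot x}[\kappa_1\widehat{\rho\nabla V}+i\xi\kappa_2\hat\rho]\,d\xi$. The bracket is integrable and continuous away from $0$, so Fourier uniqueness applies. ∎

**Lemma A.2.** *A strong fixed point for $\pi=\mathcal N(0,\Sigma)$ satisfies*

$$\hat\rho(\xi)=\exp\Big(-\xi^\top\Sigma\xi\int_0^1t\,m(t\xi)\,dt\Big)\qquad(\xi\neq0).\tag{7}$$

*If one exists and $d\ge2$, then $m$ is constant on each ellipsoid $\{\xi^\top\Sigma\xi=r\}$, $r>0$.*

*Proof.* The first moment of $\rho$ is finite, so $\hat\rho\in C^1$, and (6) reads

$$\nabla\hat\rho=-m\,\hat\rho\,\Sigma\xi.\tag{8}$$

Solving along rays with $\hat\rho(0)=1$ gives (7), with a finite integral. In particular $\hat\rho>0$. For $d\ge2$ the ellipsoids are connected, and $\nabla\hat\rho$ is normal to them by (8). Hence $\hat\rho=F(\xi^\top\Sigma\xi)$ for some $F\in C^1(0,\infty)$, and $m=-2(F'/F)(\xi^\top\Sigma\xi)$. ∎

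**Lemma A.3.** *Let $d=1$, and suppose that*

$$\xi m(\xi)=a\xi+2\int_0^\infty\sin(\xi z)\,J(dz),\tag{9}$$

*where $a\ge0$ and $J\ge0$ is a measure on $(0,\infty)$ with $\int(1\wedge z)J(dz)<\infty$. Define*

$$Df(x)=af'(x)+\int_0^\infty\big[f(x+z)-f(x-z)\big]J(dz).$$

*Then every strong fixed point satisfies*

$$\int fV'\,d\rho=\int Df\,d\rho\qquad(f\in C_b^1).\tag{10}$$

*Proof.* Since $|f(x+z)-f(x-z)|\le2\|f\|_{C^1}(1\wedge z)$, the function $Df$ is bounded and continuous. For $f(x)=e^{-i\xi x}$, (10) is (6). Fourier inversion gives (10) on $C_c^\infty$. Cutoff, mollification and dominated convergence extend it to $C_b^1$. ∎

### Proof of Theorem 3.1

**Part (i).** Sufficiency is the calculation in Section 2.2. For necessity, any two linearly independent vectors lie on a common centred ellipsoid. By Lemma A.2, $m$ takes the same value at both. Hence $m$ is constant.

**Part (iii) and sufficiency in (ii).** By Fubini, (2) gives (9) with $J(dz)=\nu((z,\infty))\,dz$. On functions $w\in C^2$ with $w'\in C_b^1$, the generator of (3) is

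$$\mathcal Aw=-V'w'+aw''+\int_0^\infty[w(\cdot+z)+w(\cdot-z)-2w]\,\nu(dz)=-V'w'+D(w').$$

The drift is Lipschitz, so (3) has a pathwise unique solution that depends continuously on its starting point. For $w(x)=\sqrt{1+x^2}$, (A1) gives $\mathcal Aw\le C-|V'|/2$. Itô's formula and localisation yield

$$\frac1T\int_0^T\mathbb E_x|V'(X_t)|\,dt\le2C+\frac{2w(x)}T.$$

Since $|V'|\to\infty$, the time averaged laws are tight. The Krylov–Bogolyubov theorem gives an invariant law.

Any invariant law $\rho$ satisfies $\int(|V'|\wedge n)\,d\rho\le\int\min(n,2C+2w/T)\,d\rho$. Letting $T\to\infty$ and then $n\to\infty$ gives $\int|V'|d\rho\le2C$. Itô's formula and stationarity now give $\int\mathcal A(e^{-i\xi\,\cdot})\,d\rho=0$, which is (6). So $\rho$ is a strong fixed point.

Conversely, (10) shows that a strong fixed point satisfies $\int\mathcal Aw\,d\rho=0$ for all $w\in C_c^\infty$. We use Echeverría's theorem (Ethier & Kurtz, 1986, Theorem 4.9.17). It applies to an operator on $C_0(\mathbb R)$ that satisfies the positive maximum principle and whose domain is a dense algebra. It states that a probability measure annihilating the range is the marginal of a stationary solution of the martingale problem. Solutions of the martingale problem for $\mathcal A$ are weak solutions of (3) (Kurtz, 2011), and these are unique in law. Hence $\rho$ is invariant.

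If $a>0$, condition on the jump part of $Z$ and apply Girsanov's theorem, which is valid because the drift grows at most linearly. From every starting point $x$, the law of $X_t$ for $t>0$ is equivalent to that of $x+Z_t$, and so to Lebesgue measure. Every invariant law is therefore equivalent to Lebesgue measure. Distinct ergodic laws are mutually singular, so there is only one invariant law.

**Necessity in (ii).** Suppose that the pair is admissible.

*Step 1: Gaussian targets.* Put $\psi(\xi)=\int_0^\xi t\,m(t)\,dt$. By (7), $e^{-s\psi}$ is, for every $s>0$, the characteristic function of a symmetric law with finite first moment. These laws are infinitely divisible. The Lévy–Khintchine formula and its moment criterion (Sato, 1999, Theorems 8.1 and 25.3) give

$$\psi(\xi)=\frac{a\xi^2}2+2\int_0^\infty(1-\cos\xi z)\,\Lambda(dz),\qquad a\ge0,\quad\Lambda\ge0,\quad\int(z\wedge z^2)\,\Lambda(dz)<\infty.$$

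Differentiation gives (9) with $J(dz)=z\Lambda(dz)$. It remains to show that $J$ has a nonincreasing density. Assume $J\ne0$, and let $z_0=\sup\{z\ge0:J((0,z))=0\}$.

*Step 2: steep potentials.* Let $W\ge0$ be smooth and even, with finitely many critical points and with $W'(x)=x$ for large $|x|$. Let $\rho_\epsilon$ be a strong fixed point for $W/\epsilon$. Since (6) is linear in $\rho$, we may average $\rho_\epsilon$ with its reflection and take it to be even.

Using $f=\tanh W'$ in (10) gives $\int W'\tanh W'\,d\rho_\epsilon\le C\epsilon$. Along a sequence $\epsilon\to0$, the measures therefore converge to an even probability measure $\rho_0$ on the critical points of $W$. Passing to the limit in (10) gives

$$\int Df\,d\rho_0\le0\qquad\text{whenever }f\in C_c^1\text{ and }fW'\le0.\tag{11}$$

*Step 3: two wells.* Fix $b>z_0$. Choose $W$ with critical points $0,\pm b$ and with $W'<0$ on $(0,b)$. Write $\rho_0=p(\delta_b+\delta_{-b})+q\delta_0$. For $0\le f\in C_c^1((0,b))$, (11) becomes

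$$p\int f(z-b)\,J(dz)+q\int f(z)\,J(dz)\le p\int f(b-z)\,J(dz).$$

If $p=0$, then $q=1$ and $J((0,b))=0$, which is false. Hence

$$\int f(z-b)\,J(dz)\le\int f(b-z)\,J(dz).\tag{12}$$

*Step 4: $z_0=0$.* Suppose that $z_0>0$. For $f$ supported in $(b-z_0,b)$, the right side of (12) vanishes. So $J((2b-z_0,2b))=0$ for all $b>z_0$, and $J$ is a positive multiple of $\delta_{z_0}$.

Measure length in units of $z_0$. Choose $W$ with critical points $0,\pm0.4,\pm1.2$, such that $W'$ changes sign at each. Then $W'<0$ on $(-0.4,0)$ and on $(0.4,1.2)$. Inequality (11) reads

$$\sum_x\rho_0(\{x\})\big[f(x+1)-f(x-1)\big]\le0.$$

None of the points $1$, $0.6$, $-0.2$ equals $x-1$ for a critical point $x$. Narrow nonnegative bumps at these three points show that $\rho_0$ gives no mass to $0$, $-0.4$, $-1.2$, respectively. By evenness $\rho_0=0$, a contradiction.

*Step 5: monotonicity.* Now (12) holds for all $b>0$. Let $\chi_\epsilon\ge0$ be an even mollifier supported in $(-\epsilon,\epsilon)$. For $r>\epsilon$ and $s>2\epsilon$, take $b=r+s/2$ and $f=\chi_\epsilon(\cdot-s/2)$. This gives $(\chi_\epsilon*J)(r+s)\le(\chi_\epsilon*J)(r)$.

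Letting $\epsilon\to0$, we get $J(\cdot+s)\le J$ on $(0,\infty)$ for every $s>0$. Thus the distributional derivative of $J$ is $-\nu$ for some measure $\nu\ge0$. The integrability of $J$ gives $J(dz)=\nu((z,\infty))\,dz$ and $\int(z\wedge z^2)\,\nu(dz)<\infty$. Fubini turns (9) into (2). ∎

### Proof of Theorem 3.2

Here $m(\xi)=\theta e^{(h_1-h_2)|\xi|^2/2}$. The zero set of a nonzero real analytic function is null, so it suffices to study strong fixed points.

**Part (i).** Equation (6) is equivalent to

$$g_\tau*(\rho\nabla V)+\theta\nabla\rho=0\tag{13}$$

in distributions. Suppose that a solution $\rho$ exists. Its gradient is analytic, so $\rho$ is a nonzero analytic function and has full support.

For $t>0$, put $H=t+\tau$. Maximising over $|x|$ gives

$$C_t:=\sup_x\frac{|\nabla g_t(x)|}{g_H(x)}=\frac{(1+\tau/t)^{(d+1)/2}}{\sqrt{e\tau}}.$$

By (5), we can fix $t,R,\eta>0$ such that $\partial_rV(y)\ge\theta C_t+2\eta$ for $|y|\ge R$.

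Let $A(s)$ be the average of $e^{s\omega_1}$ over unit vectors $\omega$. For $s\ge0$ we have $0\le A'\le A$. As $s\to\infty$, both $A'/A$ and $s^{-1}\log A(s)$ tend to $1$. For a unit vector $v$, the average of $\omega e^{s\omega\cdot v}$ is $A'(s)v$.

Convolve (13) with $g_t$, evaluate at $r\omega$, take the inner product with $\omega$, and average. Using $|\nabla g_t|\le C_tg_H$ and removing a positive factor, we obtain

$$0\ge\int e^{-|y|^2/2H}\Big[A'\big(r|y|/H\big)\,\partial_rV(y)-\theta C_t\,A\big(r|y|/H\big)\Big]d\rho(y).$$

For large $r$, the bracket is at least $\eta A(r|y|/H)$ on $\{|y|\ge R\}$. Since $\rho$ has full support, the integral is at least

$$c'A\big(r(R+1)/H\big)-C'A(rR/H),$$

with $c'>0$ and $C'$ independent of $r$. This is positive for large $r$, a contradiction.

For sharpness, let $f$ be the probability density proportional to $\exp(-\tau^{-1/2}\sqrt{1+|x|^2})$, and put $\rho=g_\tau*f$. The smooth radial field $-\theta\nabla f/\rho$ is the gradient of a potential $V\ge0$. Then $\int|\nabla V|d\rho<\infty$ and (13) holds. Since $f(x+z)/f(x)\le e^{|z|/\sqrt\tau}$, dominated convergence gives

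$$\frac{\rho(x)}{f(x)}\longrightarrow\int e^{-z_1/\sqrt\tau}g_\tau(z)\,dz=\sqrt e\qquad(|x|\to\infty).$$

Hence $\partial_rV\to\theta/\sqrt{e\tau}$.

**Part (ii).** Now (6) is equivalent to

$$\rho\nabla V=-\theta\nabla u,\qquad u=g_\tau*\rho.\tag{14}$$

By (A1) and (A3), the critical set $\Gamma$ of $V$ is finite. By (14), $\rho$ has a density outside $\Gamma$. So if $\rho$ has no atom on $\Gamma$, then $\rho\in L^1$.

Equation (14) and continuity give $\nabla u\cdot\nabla V\le0$ everywhere. Evaluate this at $z+\epsilon v$ for $z\in\Gamma$, divide by $\epsilon$, and let $\epsilon\downarrow0$. We get $\nabla u(z)\cdot\nabla^2V(z)v\le0$ for every $v$, so $\nabla u(z)=0$. Define

$$Y=\{f\in L^1:\nabla(g_\tau*f)=0\text{ on }\Gamma\},\qquad Tf=-\frac{\nabla V\cdot\nabla(g_\tau*f)}{|\nabla V|^2}.$$

We claim that $T:Y\to L^1$ is compact. On the unit ball of $Y$, the functions $\nabla(g_\tau*f)$ are uniformly bounded, are uniformly Lipschitz, and vanish on $\Gamma$. On each ball, (A3) gives $|\nabla V|\ge c'\operatorname{dist}(\cdot,\Gamma)$. So the functions $Tf$ are uniformly bounded on that ball. Arzelà–Ascoli and dominated convergence give relative compactness in $L^1_{\rm loc}$. Finally,

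$$\int_{|x|>R}|Tf|\le\frac{\|\nabla g_\tau\|_1}{\inf_{|x|>R}|\nabla V|}\longrightarrow0\qquad(R\to\infty),$$

which proves the claim.

The subspace $Y$ is closed and has finite codimension, so there is a bounded projection $P$ of $L^1$ onto it. A strong fixed point without atoms on $\Gamma$ satisfies $TP\rho=\theta^{-1}\rho$. The compact operator $TP$ does not depend on $c$, and it has finitely many eigenvalues of modulus above any positive number. Since $\theta$ is proportional to $c$, the result follows. ∎

### Proof of Corollary 3.3

Since $V\ge0$, (A2) gives $|\nabla V|^2\le CV$. The Donsker–Varadhan inequality gives

$$\tfrac12\int V\,d\rho\le\mathrm{KL}(\rho\|\pi)+\log\int e^{V/2}d\pi,$$

and the last term is finite by (A1).

Suppose that $\mathrm{KL}(\rho_n\|\pi)\le H$ and $\mathcal S(\rho_n)\to0$. Then $(\rho_n)$ is tight and $|\nabla V|$ is uniformly integrable. A subsequence converges weakly to some $\rho$, and $\mathrm{KL}(\rho\|\pi)\le H$ by lower semicontinuity. Dominated convergence in the Fourier formula of Lemma A.1 shows that $\phi_{\rho_n}\to\phi_\rho$ uniformly. Hence $\mathcal S(\rho)=0$, so $\rho$ is a fixed point with a density. This contradicts Theorem 3.2.

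A trajectory satisfying the dissipation inequality stays in a sublevel set of $\mathcal F$. Its mean speed is therefore bounded away from zero. This forces $\mathcal F(\rho_t)\to-\infty$, which is impossible. ∎

### Proof of Theorem 3.4(i)

Translate so that $V'(0)=0$. Constants $C$ depend only on $\alpha,M,h,c$ and may change between lines. Put $L=\tau^{-1/2}\ge\sqrt{2/h}$ and $\gamma=\tau/(hh_2)$, so that $h^{-2}\le\gamma L^2\le2h^{-2}$. Define

$$E(r)=\frac{K_2'(r)}{K_1(r)}=-\frac c{h_2}\,re^{-\gamma r^2/2},\qquad E'(r)=\frac c{h_2}(\gamma r^2-1)e^{-\gamma r^2/2}.$$

Then $|E|\le CL$ and $h|E'|\le2c$. Fix a constant $A$ such that $\gamma r^2\ge2$ and $0<E'(r)<\alpha$ whenever $|r|\ge AL$. Equation (1) becomes

$$\phi_\rho(x)=-\int K_1(x-y)S_x(y)\,d\rho(y),\qquad S_x(y)=V'(y)+E(x-y).\tag{15}$$

Let $R_0=\|E\|_\infty/\alpha$ and $R=R_0+\sqrt{(2c+1)/\alpha}\le CL$. Then

$$\operatorname{sgn}(y)\,S_x(y)\ge\alpha(|y|-R_0).\tag{16}$$

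*Step 1: tails.* This step assumes only that $x\phi_\rho(x)\ge0$ on the support of $\rho$. Let $x\ge R+1$ be a support point. Splitting (15) at $y=R$ and using (16) gives

$$\rho([x-1,x+1])\le C\sup_{y<R}K_1(x-y)|S_x(y)|\le CL\,e^{-(x-R)^2/2h}.$$

The last inequality uses $(x-y)^2\ge(x-R)^2+(R-y)^2$ and $|S_x(y)|\le CL+M(R-y)$. The left tail is treated in the same way. Summing over unit intervals gives

$$\rho(|y|>R+j)\le CL\,e^{-j^2/2h},\qquad j=1,2,\dots\tag{17}$$

So we can fix $R_1$ with $R\le R_1\le CL$ and $\rho([-R_1,R_1])\ge1/2$.

*Step 2: distant zeros.* Let $\rho$ be a fixed point and write $\phi=\phi_\rho$. Put $R_2=R_1+AL$ and take $|x|\ge R_2$. On $[-R_1,R_1]$ we have $\partial_yS_x=V''(y)-E'(x-y)>0$. Together with (16), this shows that $S_x$ has exactly one zero $y_x$, and $|y_x|\le R_0$. Differentiating (15) gives

$$-h\phi'(x)-(x-y_x)\phi(x)=\int K_1(x-y)\big[(y-y_x)S_x(y)+hE'(x-y)\big]d\rho(y).\tag{18}$$

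For $|y|\le R_1$, the bracket is at least $hE'(x-y)>0$. For $|y|>R_1$, it is at least $\alpha(|y|-R_0)^2-2c\ge1$. Thus $\phi'<0$ at every zero with $|x|\ge R_2$. Each of these two half-lines therefore contains at most one zero.

At $x=R_2$ and for $|y|\le R_1$, we have $AL\le x-y\le CL$. Hence $E'(x-y)\ge1/C$ and $K_1(x-y)\ge e^{-CL^2}$. By (18) and Step 1,

$$|\phi(R_2)|+|\phi'(R_2)|\ge e^{-CL^2}.\tag{19}$$

*Step 3: the remaining zeros.* By (1) and $|V'(y)|\le M|y|$, the function $\phi$ extends to an entire function with $|\phi(z)|\le C(1+|z|)e^{|z|^2/h}$. By (19) and Cauchy's estimate, there is $z_*\in\mathbb C$ with $|z_*-R_2|\le1$ and $|\phi(z_*)|\ge e^{-CL^2}/2$.

Apply Jensen's formula to the discs about $z_*$ of radii $2R_2+1$ and $4R_2+2$. The smaller disc contains $[-R_2,R_2]$ and at most $CL^2$ zeros. So $\phi$ has at most $C/\tau$ real zeros, and they include the support of $\rho$. ∎

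The lower bound uses test functions supplied by the next lemma.

**Lemma A.4.** *Let $\lambda_1,\dots,\lambda_p\in[-\ell,\ell]$ be distinct, and let $\Pi$ be a monic polynomial of degree $p-1$ with real roots. There is a smooth, positive, log-convex function $q$ with $|q'/q|\le\ell$ such that $q\Pi$ is a linear combination of the functions $e^{\lambda_js}$. If $\Pi$ is odd and the set of $\lambda_j$ is symmetric, then $q$ can be chosen even.*

*Proof.* Let $\Lambda=\operatorname{diag}(\lambda_j)$, and let $\Delta$ denote the Vandermonde product. The Harish-Chandra–Itzykson–Zuber formula (Itzykson & Zuber, 1980) states that

$$\det(e^{\lambda_is_j})=c_p\,\Delta(\lambda)\Delta(s)\int_{U(p)}\exp\Big(\sum_js_j(U^*\Lambda U)_{jj}\Big)dU,$$

where $c_p>0$ and $dU$ is Haar measure on the unitary group. Take $s_1,\dots,s_{p-1}$ to be the roots of $\Pi$, and let $q(s_p)$ be the integral. It is the Laplace transform of a positive measure on $[-\ell,\ell]$, which gives the stated properties of $q$.

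For distinct roots, expanding the determinant along its last column shows that $q\Pi$ lies in the required span. Repeated roots follow by continuity, since the span has finite dimension. For the last assertion, replace $q(s)$ by $q(s)+q(-s)$. ∎

### Proof of Theorem 3.4(ii)

We keep the notation of part (i).

*Step 1: construction.* Put $\Phi_\rho(x)=\int_0^x\phi_\rho$. The integrand in (15) is continuous and vanishes as $|y|\to\infty$, locally uniformly in $x$. So weak convergence of $\rho$ implies locally uniform convergence of $\Phi_\rho$. If $\rho$ is even, so is $\Phi_\rho$.

To each even probability measure $\rho$ on $[-N,N]$, assign the set of even probability measures supported on the maximisers of $\Phi_\rho$ over $[-N,N]$. This correspondence has nonempty convex values and a closed graph. By the Kakutani–Fan–Glicksberg theorem, some $\rho_N$ is supported on the maximisers of $\Phi_{\rho_N}$.

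We have $x\phi_{\rho_N}(x)\ge0$ on the support of $\rho_N$, so (17) gives tightness as $N\to\infty$. A subsequential limit $\rho$ is even, has a finite first moment, and is supported on the global maximisers of $\Phi=\Phi_\rho$. It is therefore a fixed point, and has finite support by part (i).

We have $\rho\ne\delta_0$, since $\Phi_{\delta_0}''(0)=c/h_2>0$. Let $0<x_1<\dots<x_n$ be the positive atoms. Put $\varepsilon=1$ if $0$ is an atom, and $\varepsilon=0$ otherwise. Since $\Phi$ takes the same value at all atoms, Rolle's theorem gives at least $2k-1+\varepsilon$ distinct zeros of $\phi=\phi_\rho$ in $(0,x_k]$ for each $k\le n$.

*Step 2: test functions.* Let $1\le k\le n+1$, and suppose that $\phi$ has $2k-1+\varepsilon$ distinct zeros in $(0,b]$. Their negatives are also zeros. Apply Lemma A.4 to these $4k-2+2\varepsilon$ zeros divided by $h_2$, with

$$\Pi(s)=s^{1+2\varepsilon}\prod_{1\le j<k}(s^2-x_j^2)^2.$$

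We obtain an odd function $f(s)=e^{-s^2/2h_2}q(s)\Pi(s)$ with $|q'/q|\le b/h_2$. It is a linear combination of functions $G_\zeta=g_{h_2}(\zeta-\cdot)$ with $\phi(\zeta)=0$. By (1),

$$\phi(\zeta)=-\sqrt{2\pi h}\int\big[V'\,(g_\tau*G_\zeta)-\theta G_\zeta'\big]d\rho.$$

Consequently,

$$\int\big[V'\,(g_\tau*f)-\theta f'\big]\,d\rho=0.\tag{20}$$

Since $f$ is odd and nonnegative on $(0,\infty)$, we have for $y>0$

$$(g_\tau*f)(y)=\int_0^\infty g_\tau(s-y)\big(1-e^{-2sy/\tau}\big)f(s)\,ds>0.\tag{21}$$

The integrand in (20) is even. It vanishes at $0$ if $\varepsilon=1$, and it is positive at $x_j$ for $j<k$, where $f'=0$. It follows that $k\le n$, and that some atom $y\ge x_k$ satisfies

$$\theta f'(y)\ge V'(y)\,(g_\tau*f)(y)>0.\tag{22}$$

*Step 3: the support is wide.* On $[L,3L]$ we have $E\le-L/C$. Choose $\eta\in(0,1)$, depending only on $M,h,c$, so that $S_{2L}(y)<0$ for $|y|\le\eta L$. We claim that $x_n\ge\eta L$.

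Otherwise $\phi(2L)>0$ by (15). Since $\Phi(2L)\le\Phi(x_n)$, there is a zero of $\phi$ in $(x_n,2L)$. As $x\to\infty$, the atom $x_n$ dominates the finite sum (15), and $S_x(x_n)\to V'(x_n)>0$. So $\phi(x)<0$ for large $x$, giving another zero in $(2L,\infty)$. Step 2 would then apply with $k=n+1$, which is impossible.

*Step 4: counting atoms.* Put $x_0=0$ and $B=\eta L/(2n)$. Choose $k\in\{0,\dots,n\}$ to maximise $x_k-Bk$. Then $x_k\ge\eta L/2$, so $k\ge1$, and $x_k-x_j\ge B(k-j)$ for $j<k$. Apply Step 2 with this $k$ and $b=x_k$. For $s\ge x_k$,

$$0<\frac{\Pi'(s)}{\Pi(s)}\le\sum_{j=0}^{k-1}\frac4{x_k-x_j}\le Q:=\frac{8n(1+\log n)}{\eta L}.$$

We show that $Q\ge L/C$. We may assume that $Q\le L$.

Let $y$ be the atom in (22), and put $\beta=q'(y)/q(y)-y/h_2$. Then $\beta\le0$ because $y\ge b$. Since $f'(y)/f(y)=\beta+\Pi'(y)/\Pi(y)$ is positive by (22), we have

$$\beta>-Q,\qquad f'(y)\le Qf(y).$$

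The function $q$ is log-convex, and $\Pi$ increases on $[y,\infty)$. Hence, for $0\le s\le\sqrt\tau=1/L$,

$$f(y+s)\ge f(y)\,e^{-Qs-s^2/2h_2}\ge e^{-3/2}f(y).$$

Restrict the integral in (21) to $[y,y+\sqrt\tau]$. Since $y^2/\tau\ge\eta^2L^4/4\ge1/C$, this gives $(g_\tau*f)(y)\ge f(y)/C$. Now (22) and $\theta\le c$ yield $Q\ge\alpha y/C\ge L/C$.

Therefore $n(1+\log n)\ge1/(C\tau)$. Part (i) gives $1+\log n\le C\log(h/\tau)$, which completes the proof. ∎

### Proof of Proposition 4.1

A fixed point with non-null support is strong, and Theorem 3.2(i) excludes it when $h_2<h_1$. Let $h_2>h_1$, so that $m=\theta e^{-\tau|\xi|^2/2}$ is strictly decreasing in $|\xi|$. If $d\ge2$, Lemma A.2 forces the ellipsoids to be spheres, so $\Sigma=\sigma^2I$. This form of $\Sigma$ is automatic if $d=1$. Formula (7) then gives

$$\hat\rho(\xi)=\exp\big(-\lambda(1-e^{-\tau|\xi|^2/2})\big).$$

This is the characteristic function of the stated law. That law has full support and a finite first moment, and it satisfies (8). By Lemma A.1, it is a strong fixed point. ∎
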